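\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\B{{\mathcal B}}
\def\F{{\mathcal F}}
\def\T{{\mathcal T}}
\def\V{{\mathcal V}}
\def\E{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\ba{{\bf a}}
\def\be{{\bf e}}
\def\bg{{\bf g}}
\def\bs{{\bf s}}
\def\bu{{\bf u}}
\def\bw{{\bf w}}
\def\bx{{\bf x}}
\def\by{{\bf y}}
\def\bz{{\bf z}}
\def\bS{{\bf S}}
\def\sign{{\rm sign}}

\title{Logarithmically Many Samples Are as Hard as a Data Stream\\ for Minibatch Optimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

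\begin{document}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
\noindent\textbf{Abstract:} Optimizers for deep models see the training set through averages over random minibatches. The analysis of PISA, a recent preconditioned inexact stochastic ADMM, replaces the usual variance assumption by the fact that there are finitely many such averages, and reports linear rates under local smoothness alone. This paper studies how much any optimizer can gain from that finiteness. With $n$ samples and independently drawn batches of size $b\le n/2$, the answer is governed by the number $N=\binom nb$ of batches. On quadratic problems, the best factor $\gamma$ in a linear rate $O(\gamma^T)$ satisfies $1-\gamma=N^{-\Theta(1)}$, which can be exponentially small in $n$. On non-convex problems, once $N$ exceeds a fixed power of $1/\epsilon$, finding an $\epsilon$-stationary point takes as many batches as it does for an infinite data stream, up to logarithmic factors. In particular, $O(\log(1/\epsilon))$ samples suffice to force complexity $\widetilde\Theta(\epsilon^{-4})$ under a smoothness bound on the total loss, and $\widetilde\Theta(\epsilon^{-3})$ under a smoothness bound on every sample loss. This logarithmic sample size is optimal. The lower bounds hold for randomized methods with unlimited memory, exact arithmetic, Hessians, and any fixed number of evaluations per batch.
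\end{abstract}

\section{Introduction}

Deep models are trained by optimizers such as stochastic gradient descent (SGD), Adam, and Muon, which all access the data in the same way. They receive derivatives of the loss averaged over a minibatch and make no use of which samples were drawn. A finite training set has only finitely many minibatches, so one may hope that it is easier to handle than an infinite stream. This observation underlies the theory that Zhou, Wang, Luo, Zhu, and Li \cite{pisa} develop for their preconditioned inexact stochastic ADMM, called PISA. We first recall that theory and the lower bounds closest to it.

\subsection{Rates reported for PISA}

In \cite[Lemma 3.1]{pisa}, the finite number of minibatches is used to bound the gradient noise on bounded sets. The only assumption left is that the sample gradients are Lipschitz on a bounded region. Theorems 3.1 and 3.2 of \cite{pisa} state that the iterates approach a limit at rate $O(\gamma^T)$ for any chosen $\gamma\in[3/4,1)$. Table 1 and Theorem 3.3 there report the same order for the squared gradient norm.

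The first rate comes from a geometrically growing penalty, which makes the steps summable, and the limit need not be stationary (see Remark \ref{rem:pisa}). The second is stated under a condition that forces $\gamma$ to approach $1$ as the horizon grows. Two questions therefore remain, for PISA and for every method with the same access to the data. Which factors $\gamma$ are possible when the limit must be a solution? And how many samples does it take before finiteness stops improving the non-convex rates?

\subsection{Lower bounds for streams and finite sums}

Suppose that the goal is a point with $\|\nabla F\|\le\epsilon$. For a data stream, SGD takes $O(\epsilon^{-4})$ samples \cite{ghadimi}. With smooth sample losses, $O(\epsilon^{-3})$ samples suffice if one has two evaluations per sample \cite{spider} or Hessian-vector products \cite{hvp}. Arjevani et al.\ \cite{stream} proved that the exponents $4$ and $3$ are optimal, the latter under mean-squared smoothness. Their noise relies on an event of probability of order $\epsilon^2$, so a finite sum realizing it has $\Omega(\epsilon^{-2})$ terms.

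A finite sum of $n$ terms is much easier if the method may choose the sample index. Linear rates are then available for strongly convex problems \cite{svrg}. The non-convex complexity drops to $O(n+\sqrt n\epsilon^{-2})$ \cite{spider}, and a matching lower bound under per-sample smoothness was obtained recently in \cite{peng}.

The work closest to ours concerns methods that see one random sample at a time, without its index. Arjevani \cite{limits} showed that high accuracy then requires $\Omega(n^2)$ draws. Arjevani, Daniely, Jegelka, and Lin \cite{indexfree} showed that $O(n^2\log n)$ draws recover the exact gradient, by rounding empirical frequencies. Gradient descent can thus be simulated with $\widetilde O(n^2\epsilon^{-2})$ draws. In all of these models, therefore, a data set of size $O(\log(1/\epsilon))$ costs only $\widetilde O(\epsilon^{-2})$ queries. We show that this fails once the samples of a batch are averaged before the optimizer sees them.

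\subsection{Contributions}

Write $N=\binom nb$ for the number of batches of size $b$. Our three results are listed below and compared with earlier ones in Table \ref{tab}.

\textit{a) The best linear factor.} There are two one-dimensional quadratic problems on which no method can converge with $1-\gamma>CN^{-2/5}\log^2N$ (Theorem \ref{thm:linear}). The rounding idea of \cite{indexfree} attains $1-\gamma\ge 1/(3N^2)$ on all strongly convex quadratic problems. Raising the batch size from $1$ to $n/2$ therefore changes the cost of an exact solution from polynomial to exponential in $n$.

\textit{b) Streaming lower bounds for very small data sets.} If $N$ exceeds a fixed power of $1/\epsilon$, then the streaming rates are optimal up to logarithms, including their dependence on the batch size and the problem parameters (Theorem \ref{thm:main}). This applies whenever $n\ge2b$ and $b\ge C\log(1/\epsilon)$. Even with uniformly smooth sample losses and uniformly bounded noise, no method guarantees $\E\|\nabla F(\bw^T)\|^2\le 2^{o(n)}T^{-2/3-c}$ for all batch sizes, with any $c>0$.

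\textit{c) A masking construction.} Both results rest on integer data whose batch sums have almost the same law as their translates (Lemma \ref{lem:mask}). To use such data, we build non-convex losses whose batch average depends, near each point, on only four integer sums.

Several ingredients are borrowed. The chain structure follows Carmon et al.\ \cite{carmon}, and the smooth cutoff that confines the noise to one link follows \cite{stream}. Each link uses a variant of Nemirovski's function \cite{nemirovski}. The second-moment calculation for random subset sums is familiar from cryptography \cite{subset}. Lemma \ref{lem:sqrt} is a discrete form of inequalities of Glaeser \cite{glaeser} and of Lions and Villani \cite{lions}. The upper bounds use known estimators and are included to show that the lower bounds are sharp.

\begin{table}[!t]
\centering
\caption{Number of oracle calls in different models. \textcircled{1}: smoothness bound on the total loss; \textcircled{2}: mean-squared smoothness; \textcircled{3}: smoothness bound on every sample loss.}\label{tab}
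\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcccc}
\hline\hline
Access & Refs. & Sample size & Calls & Assumption\\
\hline\hline
\multicolumn{5}{c}{Identifying the minimizer of a quadratic sum}\\\hline
One unlabelled sample & \cite{limits,indexfree} & $n$ & $\widetilde\Theta(n^2)$ & --\\
Batch average & Ours & $n$ & $\widetilde\Omega(N^{2/5})$, $\widetilde O(N^2)$ & --\\\hline
\multicolumn{5}{c}{Finding an $\epsilon$-stationary point}\\\hline
Chosen index & \cite{spider,peng} & $n$ & $\Theta(n+\sqrt n\epsilon^{-2})$ & \textcircled{3}\\
One random sample & \cite{stream} & $\Omega(\epsilon^{-2})$ & $\Theta(\epsilon^{-4})$ & \textcircled{1}\\
One random sample & \cite{stream} & $\Omega(\epsilon^{-2})$ & $\Theta(\epsilon^{-3})$ & \textcircled{2}\\
Batch average & Ours & $\Theta(\log(1/\epsilon))$ & $\widetilde\Theta(\epsilon^{-4})$ & \textcircled{1}\\
Batch average & Ours & $\Theta(\log(1/\epsilon))$ & $\widetilde\Theta(\epsilon^{-3})$ & \textcircled{3}\\
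\hline\hline
\end{tabular}
\end{table}

\subsection{Organization and Notation}

Section \ref{sec:model} defines the methods and constructs the hard instances. Section \ref{sec:lower} states the lower bounds, Section \ref{sec:upper} matches them, and Section \ref{sec:end} lists what remains open. Proofs are collected in the appendix.

We write $[n]:=\{1,\ldots,n\}$ and use $\|\cdot\|$ for the Euclidean and spectral norms. The letter $C$ denotes a positive constant that may change between occurrences and is absolute unless a dependence is indicated. A tilde over $O$, $\Omega$, or $\Theta$ hides logarithmic factors, and $\log$ is the natural logarithm. We set ${\rm clip}(y):=\min\{1,\max\{0,y\}\}$. The function $\sign$ acts coordinatewise, with $\sign(0)=1$. For discrete random variables $X$ and $X'$ with laws $p$ and $p'$, the Hellinger distance is
\[
H(X,X'):=\Big(\sum_s\big(\sqrt{p(s)}-\sqrt{p'(s)}\big)^2\Big)^{1/2}.
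\]

\section{Minibatch Methods and Hard Instances}\label{sec:model}

\subsection{Model description}

Let $f_1,\ldots,f_n\in C^2(\R^d)$ be the sample losses, let $1\le b\le n/2$, and put $N:=\binom nb$. Note that $N\ge(n/b)^b\ge2^b$. For a subset $\B\subseteq[n]$ of size $b$, define
\[
F(\bw):=\frac1n\sum_{t=1}^nf_t(\bw),\qquad F(\bw;\B):=\frac1b\sum_{t\in\B}f_t(\bw).
\]
A \emph{$q$-point minibatch method} works in rounds. In each round it submits $q$ points, chosen measurably from its random seed and all earlier answers. A batch $\B$ is then drawn uniformly from the $N$ possibilities, independently of the past. The method receives the exact value, gradient, and Hessian of $F(\cdot;\B)$ at these points. After $T$ rounds it outputs a point $\bw^T$, which need not have been queried. It may know $n$, $b$, $d$, $T$, and the parameters of the problem class. The proofs of the lower bounds are unchanged if all higher derivatives are supplied as well.

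With uniformly drawn batches and one node, PISA is a one-point method for each preconditioner proposed in \cite{pisa}, and so are its variants SISA and NSISA. If $m$ nodes hold copies of the same $n$ samples, one iteration amounts to $m$ rounds. Our bounds thus apply even to homogeneous data.

\begin{remark}\label{rem:pisa}
In \cite[Algorithm 1]{pisa}, take one node, no regularization, the zero preconditioner, and $f_t(w)=(w-1)^2/2$ for all $t$. The multiplier then equals $-g^\ell$, where $g^0:=0$ and $g^\ell:=w^\ell-1$ for $\ell\ge1$. Hence
\[
w^1=0,\qquad w^{\ell+1}=w^\ell-\gamma^\ell(2g^\ell-g^{\ell-1})/\sigma^0 .
\]
The theory in \cite{pisa} bounds the initial penalty $\sigma^0$ only from below. If $\sigma^0\ge9/(1-\gamma)$, induction gives $|w^\ell|\le1/2$, and so $|F'(w^\ell)|\ge1/2$, for every $\ell$.
\end{remark}

\subsection{Main model}

Given $L,\Delta,\nu>0$, let $\F_{\rm avg}$ consist of the instances, in any dimension, that satisfy
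\begin{equation}\label{class}
F(0)-\inf F\le\Delta,\qquad\|\nabla^2F(\bw)\|\le L,\qquad\|\nabla f_t(\bw)-\nabla F(\bw)\|\le\nu
\end{equation}
for all $\bw$ and $t$. Let $\F_{\rm ind}\subseteq\F_{\rm avg}$ consist of those that also satisfy $\|\nabla^2f_t(\bw)\|\le L$ for all $\bw$ and $t$. Every instance in either class meets \cite[Assumption 3.1]{pisa}.

Fix $q$ and $\epsilon>0$. Let $\T_{\rm avg}$ be the least $T$ for which some $q$-point method achieves $\PP(\|\nabla F(\bw^T)\|\le\epsilon)\ge2/3$ on every instance of $\F_{\rm avg}$, and define $\T_{\rm ind}$ in the same way. Our bounds are expressed through
\[
\kappa:=\frac{L\Delta}{\epsilon^2},\qquad\tau:=\frac\nu\epsilon .
\]

\subsection{The design of the hard instances}\label{sec:design}

The non-convex instance is a chain of $D$ links, each hiding a word of $k\ge2$ signs. We describe one link first. Let $\V:=\bigcup_{j=1}^k\{\pm1\}^j$. The children of a word are its extensions by one sign, and words of length $k$ have no children. Fix a $C^\infty$ probability density with compact support in $(-1/10,1/10)$, and let $\rho$ be its $k$-fold product. For $v\in\V$ of length $j$ and $\bx\in\R^k$, set
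\begin{equation}\label{link}
m_v(\bx):=\frac15+\min_{i\le j}\,(v_ix_i+i-j),\qquad
h_v:={\rm clip}(m_v)*\rho,\qquad
\chi_v:=h_v-\sum_{v'\text{ child of }v}h_{v'} .
\end{equation}
For $\theta\in\{\pm1\}^k$, let $\theta|j$ be its prefix of length $j$, and put
\[
g:=\|\cdot\|_1*\rho,\qquad\phi_\theta:=\sum_{j=1}^kh_{\theta|j}.
\]
By telescoping, $h_u$ is the sum of $\chi_v$ over all words $v$ having $u$ as a prefix. Hence, if $|v\wedge\theta|$ is the length of the longest common prefix,
\begin{equation}\label{integer}
\phi_\theta=\sum_{v\in\V}|v\wedge\theta|\,\chi_v .
\end{equation}
Thus $\theta$ enters $\phi_\theta$ only through integer coefficients in $[0,k]$. We will see that at most four of the $\chi_v$ matter near any point, and that $g-2k\phi_\theta$ has a large gradient wherever $\sign(\bx)\ne\theta$.

To form the chain, write $\bw=(\bx_1,\ldots,\bx_D)\in(\R^k)^D$ and take $\theta_1,\ldots,\theta_D\in\{\pm1\}^k$. Fix a non-decreasing $C^\infty$ function $\zeta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\Psi_0:=1$ and, for $j\in[D]$,
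\[
\Gamma_j:=\zeta\big(10h_{\theta_j}(\bx_j)-4\big),\qquad
\Psi_j:=\zeta\big(10h_{\theta_j}(\bx_j)-6\big),\qquad
\omega_j:=\Psi_{j-1}\Big[1-\zeta\Big(\sum_{i\ge j}\Gamma_i^2\Big)\Big].
\]
Given integer vectors $\ba_1,\ldots,\ba_n\in\Z^{[D]\times\V}$ with mean $\bar\ba$, define
\begin{equation}\label{hard}
\begin{aligned}
F(\bw)&:=\sum_{j=1}^D\Big[g(\bx_j)-2k\Psi_{j-1}\phi_{\theta_j}(\bx_j)\Big],\\
f_t(\bw)&:=F(\bw)-2k\sum_{j=1}^D\omega_j\sum_{v\in\V}(\ba_t-\bar\ba)_{j,v}\,\chi_v(\bx_j).
\end{aligned}
\end{equation}
The average of the $f_t$ is $F$. The factor $\Psi_{j-1}$ switches on link $j$ only after the preceding word has been found, and $\omega_j$ places noise on the last link that is switched on. Signal and noise multiply the same functions $\chi_v$, so the hidden word merely translates the batch sum of the $\ba_t$ by an integer vector.

\section{Lower Bounds for Minibatch Methods}\label{sec:lower}

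The following lemma shows that such translations can be hard to detect. For vectors $\ba_1,\ldots,\ba_n$ and a uniform batch $\B$, write $\bS:=\sum_{t\in\B}\ba_t$, and let $\bS_I$ be its restriction to a set $I$ of coordinates.

\begin{lemma}\label{lem:mask}
Let $r,P,K,\Lambda$ be positive integers with $r\le P$ and
\begin{equation}\label{mask-cond}
P^r\big(K\sqrt b\big)^{r+4}\le e^\Lambda\le N .
\end{equation}
Then there are $\ba_1,\ldots,\ba_n\in\Z^P$ with $\|\ba_t\|_\infty\le4\Lambda K$ such that, for every $I\subseteq[P]$ with $|I|\le r$ and every $\bz\in\Z^I$,
\begin{equation}\label{mask}
H(\bS_I,\bS_I+\bz)^2\le C_r\Lambda^{r+1}\frac{\|\bz\|_1^2}{bK^2},
\end{equation}
where $C_r$ depends only on $r$.
\end{lemma}

See Appendix \ref{app:mask} for the proof. The vectors $\ba_t$ in \eqref{mask} are fixed, and the only randomness is in the batch. Apart from the power of $\Lambda$, the bound is what a sum of $b$ fresh Gaussian samples of standard deviation $K$ would give. Yet $K$ may be a power of $N$, and hence exponentially larger than $n$.

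\subsection{Convergence analysis}

We start with quadratic losses, the most favorable case for a linear rate.

\begin{theorem}\label{thm:linear}
There is an absolute constant $C$ such that the following holds for all $1\le b\le n/2$, with $\gamma_N:=\max\{0,\,1-CN^{-2/5}\log^2N\}$.
\begin{itemize}[leftmargin=17pt]
\item[1)] There are two instances $f_t^\pm(w)=w^2/2-y_t^\pm w$ on $\R$, with means $F_\pm(w)=w^2/2\mp w$, such that for every $q$, every $q$-point method, and every $T\ge1$,
\begin{equation}\label{linear}
\max_\pm\ \PP_\pm\big(|F_\pm'(w^T)|\ge1\big)\ge\gamma_N^T/4 .
\end{equation}
\item[2)] There is a one-point method that achieves $\E\|\nabla F(\bw^T)\|^2=O\big(e^{-T/(2N^2)}\big)$ whenever all $f_t$ are quadratic and $F$ is strongly convex. The implied constant depends on the instance.
\end{itemize}
\end{theorem}

Appendix \ref{app:linear} contains the proof. One of the two instances attains the maximum in \eqref{linear} for infinitely many $T$, so constants that depend on the instance do not help. The infimum $\gamma^*$ of the factors that a method can achieve on all strongly convex quadratic sums therefore obeys
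\[
\frac1{3N^2}\le1-\gamma^*\le\frac{C\log^2N}{N^{2/5}} .
\]
For scale, $n=50{,}000$ and $b=128$ give $N>10^{385}$. Since $F_\pm-\min F_\pm=|F'_\pm|^2/2$, the lower bound also applies to the objective gap. The losses have the same derivatives as the least squares losses $(w-y_t^\pm)^2/2$.

Moreover, $|F'_\pm(0)|=1$. Without a quantitative bound on the noise, \eqref{linear} thus shows that $\widetilde\Omega(N^{2/5})$ rounds are needed to improve on the starting point with probability $7/8$, although every sample loss has second derivative $1$.

\subsection{Complexity analysis}

Our main theorem allows the method to rely on a noise bound and to be tuned to the horizon.

\begin{theorem}\label{thm:main}
For every $q\ge1$ there is a constant $C=C(q)$ such that the following holds. If $1\le b\le n/2$ and
\begin{equation}\label{regime}
\kappa\ge C,\qquad\log^C\kappa\le\tau\le\frac{\kappa}{\log^C\kappa},\qquad\binom nb\ge\kappa^{41q},
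\end{equation}
then
\begin{equation}\label{main}
\T_{\rm avg}\ge\frac{\kappa}{\log^C\kappa}\Big(1+\frac{\tau^2}b\Big),\qquad
\T_{\rm ind}\ge\frac{\kappa}{\log^C\kappa}\Big(1+\frac\tau b\Big).
\end{equation}
The hard instances have coercive $C^\infty$ sample losses and dimension at most $\kappa$.
\end{theorem}

We prove this in Appendix \ref{app:main}. For fixed $L$, $\Delta$, and $\nu$, the first two conditions in \eqref{regime} hold for all small $\epsilon$. The third holds for every $n\ge2b$ as soon as $b\ge41q\log_2\kappa$. In the original parameters, the noise terms in \eqref{main} are $L\Delta\nu^2/(b\epsilon^4)$ and $L\Delta\nu/(b\epsilon^3)$.

\section{Estimator Specification}\label{sec:upper}

Four known gradient estimators show that Theorem \ref{thm:main} is close to the best possible. They are plain averaging \cite{ghadimi}, gradient differences \cite{spider}, Hessian-vector products \cite{hvp}, and rounding \cite{indexfree}. For completeness, Appendix \ref{app:upper} analyzes them in our model.

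\begin{proposition}\label{prop:upper}
Let $1\le\tau\le\kappa$. Then, with absolute implied constants,
\begin{itemize}[leftmargin=17pt]
\item[1)] $\T_{\rm avg}=O(\kappa(1+\tau^2/b))$;
\item[2)] $\T_{\rm ind}=O(\kappa(1+\tau/b))$ if $q\ge2$, and $\T_{\rm ind}=O(\kappa(1+\tau/\sqrt b))$ if $q=1$;
\item[3)] $\T_{\rm ind}\le\T_{\rm avg}=O(\kappa N^2\log(\kappa N))$.
\end{itemize}
\end{proposition}

The estimators behind 1) and 2) make no use of finiteness. They match \eqref{main} up to logarithms, apart from a factor of at most $\sqrt b$ in $\T_{\rm ind}$ when $q=1$. Part 3) shows that the polynomial lower bound on $N$ in \eqref{regime} cannot be dropped. Combining the proposition with Theorem \ref{thm:main} and $2^b\le N\le2^n$ gives the following threshold.

\begin{corollary}
Fix $L,\Delta,\nu>0$ and $q\ge1$, and let $\epsilon\to0$.
\begin{itemize}[leftmargin=17pt]
\item[1)] If $b=\lceil41q\log_2\kappa\rceil$ and $n=2b$, then $\T_{\rm avg}=\widetilde\Theta(\epsilon^{-4})$ and $\T_{\rm ind}=\widetilde\Theta(\epsilon^{-3})$.
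\item[2)] If $n=o(\log(1/\epsilon))$, then $\T_{\rm ind}\le\T_{\rm avg}\le\epsilon^{-2-o(1)}$ for every batch size.
\end{itemize}
\end{corollary}

\begin{remark}
Independent sampling is essential. If $b$ divides $n$ and the batches come from reshuffling, one epoch at a fixed point gives the exact gradient, so $O(\kappa n/b)$ rounds suffice. In part 1) of the corollary, reshuffling thus lowers the exponent from $4$ or $3$ to $2$.
\end{remark}

\section{Conclusion}\label{sec:end}

For an optimizer that sees independent batch averages, the worst-case benefit of a finite training set appears only after $\binom nb^{\Theta(1)}$ rounds. Before that, the squared gradient norm can be held at the streaming rates $T^{-1/2}$ and $T^{-2/3}$, whatever the preconditioner or penalty schedule. Three gaps remain: the exponent of $N$ in $1/(1-\gamma^*)$, which we place between $2/5$ and $2$, the logarithms in \eqref{main}, and the factor $\sqrt b$ for one-point methods on $\F_{\rm ind}$. Our instances have special arithmetic structure and do not bear on the numerical results of \cite{pisa}.

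\appendix
\section{Appendix: Supplementary Information}

\subsection{Useful facts}

\begin{itemize}[leftmargin=26pt]
\item[(F1)] The Hellinger distance is a metric on laws, dominates total variation, and does not increase when the same map is applied to both variables. The affinity $\alpha:=\sum_s\sqrt{p(s)p'(s)}=1-H^2/2$ is multiplicative over independent draws, and $\sum_s\min\{p(s),p'(s)\}\ge\alpha^2/2$; see \cite[Section 2.4]{tsybakov}.

Suppose that two discrete processes of $M$ steps have conditional laws within Hellinger distance $h\le\sqrt2$ after every common history. Summing out the last step repeatedly shows that their affinity is at least $(1-h^2/2)^M\ge1-Mh^2/2$. Their total variation distance is therefore at most $\sqrt M h$.

\item[(F2)] Let $X$ be the sum of $M$ draws, with or without replacement, from numbers in an interval of length $A$. Then each of $\PP(X-\E X\ge y)$ and $\PP(X-\E X\le-y)$ is at most $\exp(-2y^2/(MA^2))$ for $y>0$ \cite{hoeffding}.

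\item[(F3)] Suppose that a law takes at most $N$ values, with probabilities that are multiples of $1/N$. Draw $M$ independent samples and round each empirical frequency to the nearest such multiple. By (F2), this recovers the law except with probability $2Ne^{-M/(2N^2)}$. This is the estimator of \cite{indexfree}.

\item[(F4)] For $c\in\ell^2(\Z)$, the maximal function $c^*(s):=\sup_{j\ge0}\frac1{2j+1}\sum_{|i|\le j}|c(s+i)|$ satisfies $\|c^*\|_2\le C\|c\|_2$ \cite{hardy}.

\item[(F5)] The characteristic function $\psi(u):=\frac1{2K+1}\sum_{j=-K}^K\cos(ju)$ of the uniform law on $\{-K,\ldots,K\}$ satisfies
\begin{equation}\label{dirichlet}
|\psi(u)|\le\exp\big(-\min\{K^2u^2,1\}/7\big),\qquad|u|\le\pi .
\end{equation}
Indeed, $0\le\cos x\le1-11x^2/24$ for $|x|\le1$, so $0\le\psi(u)\le1-11K^2u^2/72$ for $|u|\le1/K$. Next, $\psi(u)=\sin((2K+1)u/2)/((2K+1)\sin(u/2))$ is non-negative and decreasing on $[0,2\pi/(2K+1)]$, an interval containing $1/K$. On the rest of $[0,\pi]$ we have $|\psi(u)|\le\pi/((2K+1)u)\le1/2$.
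\end{itemize}

\subsection{Key lemmas}

The first lemma will bound Hellinger distances without any lower bound on the probabilities involved.

\begin{lemma}\label{lem:sqrt}
Let $p:\Z\to[0,\infty)$ be summable, and put $c(s):=p(s+1)-2p(s)+p(s-1)$. Then
\[
\sum_s\big(\sqrt{p(s+1)}-\sqrt{p(s)}\big)^4\le C\sum_sc(s)^2 .
\]
\end{lemma}

\begin{proof}
Suppose that $\delta:=p(s)-p(s+1)>0$. For every integer $j\ge1$,
\[
0\le p(s+j)=p(s)-j\delta+\sum_{i=1}^{j-1}(j-i)c(s+i)\le p(s)-j\delta+3j^2c^*(s).
\]
Take $j=\lceil2p(s)/\delta\rceil$. Then $p(s)\le j\delta/2$, and $j\le3p(s)/\delta$ because $\delta\le p(s)$. Hence $\delta\le6jc^*(s)\le18p(s)c^*(s)/\delta$, and so
\[
\big(\sqrt{p(s+1)}-\sqrt{p(s)}\big)^2\le\delta^2/p(s)\le18c^*(s).
\]
If $p(s+1)>p(s)$, reflection gives the bound $18c^*(s+1)$. Squaring, summing over $s$, and applying (F4) proves the lemma.
\end{proof}

The next two lemmas describe the functions of Section \ref{sec:design}.

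\begin{lemma}\label{lem:link}
Let $\bx\in\R^k$ and $\theta\in\{\pm1\}^k$. In this lemma, $\theta_i$ denotes the $i$th sign of $\theta$.
\begin{itemize}[leftmargin=17pt]
\item[1)] For all $v\in\V$ we have $0\le h_v\le1$, $\|\nabla h_v\|\le1$, and $\|\nabla^2h_v\|\le Ck$.
\item[2)] All but at most four of the functions $\chi_v$ vanish on a neighborhood of $\bx$.
\item[3)] If $\sign(\bx)\ne\theta$, then $h_\theta(\bx)\le3/10$.
\item[4)] If $h_\theta(\bx)<7/10$, then some unit vector $\bu$ satisfies
\[
\langle\nabla g(\bx)-2k\nabla\phi_\theta(\bx),\bu\rangle\le-1,\qquad\langle\nabla h_\theta(\bx),\bu\rangle\ge0 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
1) The function ${\rm clip}(m_v)$ takes values in $[0,1]$ and is $1$-Lipschitz for $\|\cdot\|_\infty$, and $\int\|\nabla\rho\|\le Ck$. The three bounds follow.

2) Call $v$ \emph{live} if $m_v(\bx)>-1/10$. If $v$ is not live, then $h_v=0$ near $\bx$. A child $v'$ of $v$ has $m_{v'}\le m_v-1$, so $\chi_v=0$ near $\bx$ as well. We may thus assume that some word is live. Let $u$ be a longest one, of length $J$.

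A live word $v$ of length $j$ has $v_ix_i>j-i-3/10\ge-3/10$ for all $i\le j$. In particular $u_ix_i>7/10$ for $i<J$, so every live word agrees with $u$ in all its positions $i<J$. Hence each live word is a prefix of $u$ or is $u$ with its last sign reversed.

A prefix $v$ of length at most $J-2$ has $m_v(\bx)>19/10$, so $h_v=1$ near $\bx$. Therefore a prefix of length at most $J-3$ has $\chi_v=1-1-0=0$ near $\bx$. At most four live words remain.

3) Some $i$ has $\theta_ix_i\le0$. Thus $m_\theta(\bx)\le1/5$, and $m_\theta\le3/10$ on the cube $U:=\{\by:\|\by-\bx\|_\infty<1/10\}$.

4) Every $h_{\theta|j}$ is non-decreasing in each $\theta_ix_i$. If $\theta_ix_i\le-1/10$ for some $i$, then $\theta_i\partial_ig(\bx)=-1$, and $\bu=\theta_i\be_i$ works, where $\be_i$ is the $i$th unit vector.

Otherwise, $\theta_iy_i>-1/5$ for all $i$ and all $\by\in U$. Put
\[
z(\by):=m_\theta(\by)+k=\frac15+\min_{i\le k}\,(\theta_iy_i+i).
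\]
The hypothesis gives $m_\theta(\bx)<8/10$, so $1<z<k+1$ on $U$. For $i>j$ we have $1/5+\theta_iy_i+i-j>1$, and hence ${\rm clip}(m_{\theta|j})={\rm clip}(z-j)$ on $U$. Summing over $j\in[k]$ gives $z-1$. Since $z(\by+s\theta)=z(\by)+s$, it follows that $\langle\nabla\phi_\theta(\bx),\theta\rangle=1$. Also $\langle\nabla g(\bx),\theta\rangle\le k$, so $\bu=\theta/\sqrt k$ works.
\end{proof}

\begin{lemma}\label{lem:chain}
Suppose that $\|\ba_t\|_\infty\le A$ for all $t$. The losses \eqref{hard} are $C^\infty$ and coercive, and there is an absolute constant $C_0\ge1$ for which the following hold.
\begin{itemize}[leftmargin=17pt]
\item[1)] $F(0)-\inf F\le3k^2D$ and $\|\nabla^2F\|\le C_0k^3$.
\item[2)] $\|\nabla f_t-\nabla F\|\le C_0kA$ and $\|\nabla^2f_t\|\le C_0k^3(1+A)$.
\item[3)] If $\sign(\bx_D)\ne\theta_D$, then $\|\nabla F(\bw)\|\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
Each $f_t$ is the coercive smooth function $\sum_jg(\bx_j)$ plus a bounded smooth function.

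1) The first bound follows from $g\ge0$, $g(0)\le k$, and $0\le\phi_{\theta_j}\le k$. By $\|\nabla^2g\|\le C$ and Lemma \ref{lem:link} 1), each summand of $F$ has a Hessian of norm at most $Ck^3$. Summands with indices of equal parity depend on disjoint blocks, which gives the second bound.

2) The supports of the $\omega_j$ are pairwise disjoint. Indeed, if $j\ge2$ and $\bw$ lies in the support of $\omega_j$, then $h_{\theta_{j-1}}(\bx_{j-1})\ge6/10$. Hence $\Gamma_{j-1}=1$ near $\bw$, and $\omega_i=0$ near $\bw$ for all $i<j$.

Next let $W:=\sum_{i\ge j}\Gamma_i^2$. The derivatives of $\zeta(W)$ vanish where $W>1$. Elsewhere,
\[
\|\nabla W\|^2=4\sum_{i\ge j}\Gamma_i^2\|\nabla\Gamma_i\|^2\le C,
\]
and $\nabla^2W$ is block diagonal with norm at most $Ck$. Therefore $0\le\omega_j\le1$, $\|\nabla\omega_j\|\le C$, and $\|\nabla^2\omega_j\|\le Ck$.

By Lemma \ref{lem:link} 2), $f_t-F$ is locally a combination of at most four products $\omega_j\chi_v$, with coefficients of size at most $4kA$. Its gradient is thus bounded by $CkA$ and its Hessian by $Ck^2A$.

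3) By Lemma \ref{lem:link} 3), there is a first index $j$ with $h_{\theta_j}(\bx_j)<7/10$. Then $\Psi_{j-1}=1$, and the terms of $F$ that involve $\bx_j$ are
\[
g(\bx_j)-2k\phi_{\theta_j}(\bx_j)-2k\Psi_j\phi_{\theta_{j+1}}(\bx_{j+1}),
\]
where the last term is absent if $j=D$. Differentiate in block $j$ along the vector of Lemma \ref{lem:link} 4). The first two terms contribute at most $-1$, and the last contributes at most $0$.
\end{proof}

The last lemma shows that a method must find the hidden words one at a time.

\begin{lemma}\label{lem:progress}
Let $M\ge1$ be an integer with $2^k\ge20qMD^2$. Suppose that the vectors $\ba_t$ satisfy
\begin{equation}\label{hidden}
(M-1)\,H(\bS_I,\bS_I+\bz)^2\le\frac1{400}\quad\text{whenever }|I|\le4q,\ \bz\in\Z^I,\ \|\bz\|_\infty\le kb .
\end{equation}
Draw $\theta_1,\ldots,\theta_D$ independently and uniformly. If $T+1\le MD/2$, then every $q$-point method applied to \eqref{hard} has $\PP(\|\nabla F(\bw^T)\|<1)\le1/4$.
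\end{lemma}

\begin{proof}
Condition on the seed, so that the method is deterministic. Treat its output as a submission in round $T+1$, and let it continue arbitrarily afterwards.

\noindent\textbf{Part 1: Truncated losses.} For $i\le j\le D$, let $\omega_i^j:=\Psi_{i-1}[1-\zeta(\sum_{i\le l<j}\Gamma_l^2)]$, so that $\omega_j^j=\Psi_{j-1}$. For $\bs\in\Z^{[D]\times\V}$, define
\[
G_j(\bw;\bs):=\sum_{i=1}^Dg(\bx_i)-2k\sum_{i<j}\Psi_{i-1}\phi_{\theta_i}(\bx_i)-2k\sum_{i\le j}\omega_i^j\sum_{v\in\V}\Big(\frac{\bs}b-\bar\ba\Big)_{i,v}\chi_v(\bx_i).
\]
This function involves only the words $\theta_1,\ldots,\theta_{j-1}$. The supports of $\omega_1^j,\ldots,\omega_j^j$ are disjoint, by the argument in Lemma \ref{lem:chain}. Thus Lemma \ref{lem:link} 2) shows that, near any $q$ points, $G_j(\cdot;\bs)$ depends on $\bs$ only through a set $I$ of at most $4q$ coordinates. This set is determined by the points and by $\theta_1,\ldots,\theta_{j-1}$.

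Let $\bz^j$ have the entries $b|v\wedge\theta_j|$ at the coordinates $(j,v)$ and zeros elsewhere. If $\sign(\bx_i)\ne\theta_i$ for all $i\ge j$, then $\Gamma_i$ and $\Psi_i$ vanish near $\bw$ for all $i\ge j$, by Lemma \ref{lem:link} 3). In that case \eqref{integer} and \eqref{hard} give
\begin{equation}\label{agree}
F(\cdot;\B)=G_j(\cdot;\bS+\bz^j)\quad\text{near }\bw .
\end{equation}

\noindent\textbf{Part 2: An ideal run.} The ideal run keeps a level $j$, initially $1$. In each round it first tests whether some submitted point has $\sign(\bx_j)=\theta_j$, and if so it increases the level by one. It stops on reaching level $D+1$. Otherwise it draws the batch and answers with $G_j(\cdot;\bS+\bz^j)$, where $j$ is the updated level. We couple the ideal and real runs by giving them the same batches.

Call a round of the ideal run \emph{lucky} if a submitted point has $\sign(\bx_i)=\theta_i$ for some $i$ above the level held before the test. The points submitted while that level is below $i$ are functions of the batches and of $\theta_1,\ldots,\theta_{i-1}$ alone. Hence some round up to $T+1$ is lucky with probability at most $q(T+1)D2^{-k}\le1/20$.

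Suppose that no such round is lucky and that the ideal run has not stopped by round $T+1$. Then \eqref{agree} and induction show that both runs make the same submissions. Moreover, the output has $\sign(\bx_D)\ne\theta_D$, so $\|\nabla F(\bw^T)\|\ge1$ by Lemma \ref{lem:chain} 3). It remains to show that the ideal run stops by round $T+1$ with probability at most $1/5$.

\noindent\textbf{Part 3: The time spent at each level.} Let $T_0:=0$, and let $T_j$ be the round in which the level passes from $j$ to $j+1$. Call level $j$ \emph{short} if $T_{j-1}<\infty$ and $T_j-T_{j-1}<M$.

Condition on $\theta_1,\ldots,\theta_{j-1}$ and on the history up to the moment at which level $j$ is entered. Then $\theta_j$ is uniform and the remaining batches are fresh. Consider two continuations of $M-1$ answers, one using $G_j(\cdot;\bS+\bz^j)$ throughout and the other using $G_j(\cdot;\bS)$. Each determines the submissions in rounds $T_{j-1}+1,\ldots,T_{j-1}+M-1$. Level $j$ is short exactly when, in the first continuation, one of these submissions contains a point with $\sign(\bx_j)=\theta_j$.

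The second continuation is independent of $\theta_j$, so there this event has probability at most $qM2^{-k}\le1/20$. Now fix $\theta_j$. After any common history, the next answers of the two continuations are the same function of $\bS_I+\bz_I^j$ and of $\bS_I$, respectively, with $|I|\le4q$. By \eqref{hidden} and (F1), the continuations are within total variation distance $1/20$.

Each level is therefore short with probability at most $1/10$. If $T_D\le T+1\le MD/2$, then at least $D/2$ levels are short. By Markov's inequality, this has probability at most $1/5$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:mask}}\label{app:mask}

\begin{proof}
Put $R:=K\sqrt b\ge1$. By (F1) and translation invariance, it suffices to treat $|I|=r$ and a unit coordinate vector $\bz=\be_l$. Choose the $nP$ entries of $\ba_1,\ldots,\ba_n$ independently, each as a sum of $4\Lambda$ independent uniform variables on $\{-K,\ldots,K\}$. The bound on $\|\ba_t\|_\infty$ then always holds. Given these vectors, let $p_I$ be the law of $\bS_I$ and $\widehat p_I$ its characteristic function on $[-\pi,\pi]^r$.

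\noindent\textbf{Part 1: High frequencies.} Let $\B$ and $\B'$ be independent batches, and put $J:=|\B'\setminus\B|$. The difference of their sums involves exactly $2J$ of the vectors. By \eqref{dirichlet},
\begin{equation}\label{second}
\E|\widehat p_I(\bu)|^2=\E\prod_{i\in I}\psi(u_i)^{8\Lambda J}\le\E\exp\big(-\Lambda J\min\{K^2\|\bu\|_\infty^2,1\}\big).
\end{equation}
Let $J_0:=\max\{1,b/(8\Lambda)\}$. We claim that $\PP(J<J_0)\le e^{-\Lambda}$. If $b\le8\Lambda$, this probability is $\PP(\B=\B')=1/N\le e^{-\Lambda}$. Otherwise $J_0\le b/4$, while $\E J\ge b/2$, and (F2) gives the bound $e^{-b/8}\le e^{-\Lambda}$.

Set $u_0:=1/(K\sqrt{J_0})\le\sqrt{8\Lambda}/R$. For $\|\bu\|_\infty>u_0$, the right-hand side of \eqref{second} is at most $2e^{-\Lambda}$. Integrate, and sum over the at most $P^r$ sets $I$. By \eqref{mask-cond}, some choice of the vectors satisfies
\begin{equation}\label{high}
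\int_{\|\bu\|_\infty>u_0}|\widehat p_I(\bu)|^2\frac{d\bu}{(2\pi)^r}\le2P^re^{-\Lambda}\le2R^{-r-4}\qquad\text{for all }I\text{ with }|I|=r .
\end{equation}
Fix this choice and a set $I$, and write $p:=p_I$.

\noindent\textbf{Part 2: Second differences.} Parseval's identity, $|\widehat p|\le1$, and \eqref{high} give
\[
\begin{aligned}
\sum_{\bs}\big(p(\bs+\be_l)-2p(\bs)+p(\bs-\be_l)\big)^2
&=\int(2-2\cos u_l)^2|\widehat p(\bu)|^2\frac{d\bu}{(2\pi)^r}\\
&\le u_0^{r+4}+32R^{-r-4}\le C_r\big(\sqrt\Lambda/R\big)^{r+4}.
\end{aligned}
\]
Let $\delta(\bs):=\sqrt{p(\bs+\be_l)}-\sqrt{p(\bs)}$. Applying Lemma \ref{lem:sqrt} on every lattice line parallel to $\be_l$ yields
\begin{equation}\label{fourth}
\sum_{\bs}\delta(\bs)^4\le C_r\big(\sqrt\Lambda/R\big)^{r+4}.
\end{equation}

\noindent\textbf{Part 3: Bulk and tail.} Put $y:=6\Lambda^{3/2}R$ and $U:=\{\bs\in\Z^I:\|\bs-b\bar\ba_I\|_\infty\le y+1\}$. Then $|U|\le C_r(\Lambda^{3/2}R)^r$. By (F2) with $A=8\Lambda K$,
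\[
\sum_{\bs\notin U}\delta(\bs)^2\le\sum_{\bs\notin U}\big(p(\bs)+p(\bs+\be_l)\big)\le2\,\PP\big(\|\bS_I-b\bar\ba_I\|_\infty>y\big)\le4re^{-\Lambda}\le\frac{4r}{R^2}.
\]
On $U$, the Cauchy--Schwarz inequality and \eqref{fourth} give
\[
\sum_{\bs\in U}\delta(\bs)^2\le C_r\big(\Lambda^{3/2}R\big)^{r/2}\big(\sqrt\Lambda/R\big)^{(r+4)/2}=\frac{C_r\Lambda^{r+1}}{R^2}.
\]
The two sums add up to $H(\bS_I,\bS_I+\be_l)^2$, which proves \eqref{mask}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:linear}}\label{app:linear}

\begin{proof}
1) We may assume that $N$ exceeds an absolute constant, since otherwise a large $C$ makes $\gamma_N=0$. Apply Lemma \ref{lem:mask} with
\[
r=P=1,\qquad\Lambda=\lfloor\log N\rfloor,\qquad K=\big\lfloor e^{\Lambda/5}/\sqrt b\big\rfloor .
\]
Because $b\le\log_2N$, we have $K\ge1$, and hence $K\sqrt b\ge(N/e)^{1/5}/2$. We obtain integers $a_t$ whose batch sum $S$ satisfies
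\[
h^2:=H(S,S+1)^2\le CN^{-2/5}\log^2N .
\]
Set $y_t^\pm:=2b(a_t-\bar a)\pm1$. The batch loss is $w^2/2-(2Z-2b\bar a-1)w$, where $Z=S+1$ on the plus instance and $Z=S$ on the minus instance. Given the seed, $w^T$ is thus the same function of $T$ independent copies of $Z$ on both instances. By (F1),
\[
\PP_+(w^T\le0)+\PP_-(w^T>0)\ge\frac12\Big(1-\frac{h^2}2\Big)^{2T}\ge\frac{\gamma_N^T}2 .
\]
Since $|F_+'|\ge1$ on $(-\infty,0]$ and $|F_-'|\ge1$ on $(0,\infty)$, this proves \eqref{linear}.

2) Query the origin in every round, and apply (F3) to the law of the pair $(\nabla F(0;\B),\nabla^2F(0;\B))$. Let $(\bg,{\bf Q})$ be the sum of the distinct observed pairs, weighted by their rounded frequencies. Output $-{\bf Q}^{-1}\bg$ if ${\bf Q}$ is invertible, and $0$ otherwise. The output is the exact minimizer except with probability $2Ne^{-T/(2N^2)}$. For a fixed instance, it always lies in a finite set that does not depend on $T$, on which $\|\nabla F\|$ is bounded. The claim follows.
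\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
In this proof, $X\gtrsim Y$ means $X\ge Y/\log^{C'}\kappa$, where $C'$ depends only on $q$. The constant $C$ in \eqref{regime} is chosen last. Set
\[
k:=\lceil5\log_2\kappa\rceil,\qquad\Lambda:=\lceil40q\log\kappa\rceil,\qquad K:=\Big\lfloor\frac{\tau}{8C_0k\Lambda}\Big\rfloor .
\]
For $\beta\in\{1,\,1+4\Lambda K\}$, also set
\[
\lambda:=\frac{2C_0k^3\beta\epsilon}L,\qquad D:=\Big\lfloor\frac\kappa{12C_0k^5\beta}\Big\rfloor .
\]
For large $C$, condition \eqref{regime} gives $\kappa\ge20q$, $K\ge1$, and $D\ge4$. Moreover $K\gtrsim\tau$, $D\gtrsim\kappa/\beta$, and $kD\le\kappa$.

We use the rescaled losses $\bw\mapsto2\epsilon\lambda f_t(\bw/\lambda)$, with $f_t$ from \eqref{hard} and $\|\ba_t\|_\infty\le A\le4\Lambda K$. By Lemma \ref{lem:chain}, the initial gap is at most $6\epsilon\lambda k^2D\le\Delta$, the Hessian of the mean is bounded by $L/\beta$, and the noise is at most $2\epsilon C_0kA\le\nu$. The instance thus lies in $\F_{\rm avg}$. It lies in $\F_{\rm ind}$ if $\beta\ge1+A$.

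An $\epsilon$-stationary point of the rescaled instance corresponds to a point with $\|\nabla F\|\le1/2$. Suppose that $M$ and the vectors $\ba_t$ meet the hypotheses of Lemma \ref{lem:progress}. Then every method with $T+1\le MD/2$ succeeds with probability at most $1/4$ for some choice of the words. The complexity of the class is therefore at least
\begin{equation}\label{MD}
MD/2-1\ge MD/4 .
\end{equation}
Note that $2^k\ge\kappa^5\ge20qMD^2$ whenever $M\le\kappa^2$.

\noindent\textbf{Part 1: The noiseless term.} Take $\ba_t=0$, $\beta=1$, and $M=1$. Then \eqref{hidden} is trivial, and \eqref{MD} gives $\T_{\rm avg}\ge\T_{\rm ind}\gtrsim\kappa$. This proves the theorem if $b>\tau^2$.

\noindent\textbf{Part 2: The noise term.} Let $b\le\tau^2$, $r:=4q$, and $P:=D|\V|$. Since $\kappa^5\le|\V|\le4\kappa^5$ and $D\le\kappa/4$, we have $r\le P\le\kappa^6$. Also $K\sqrt b\le\tau^2\le\kappa^2$. Hence
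\[
P^r\big(K\sqrt b\big)^{r+4}\le\kappa^{32q+8}\le e^\Lambda\le\kappa^{41q}\le N .
\]
Take the vectors given by Lemma \ref{lem:mask}. For $|I|\le4q$ and $\|\bz\|_\infty\le kb$, they satisfy
\[
H(\bS_I,\bS_I+\bz)^2\le\frac{C_1\Lambda^{4q+1}k^2b}{K^2},
\]
where $C_1\ge1$ depends only on $q$. Thus \eqref{hidden} holds with
\[
M:=\Big\lceil\frac{K^2}{400C_1\Lambda^{4q+1}k^2b}\Big\rceil,\qquad\frac{\tau^2}b\lesssim M\le\kappa^2 .
\]
The choice $\beta=1$ gives $D\gtrsim\kappa$, and \eqref{MD} yields $\T_{\rm avg}\gtrsim\kappa\tau^2/b$. The choice $\beta=1+4\Lambda K$ gives $D\gtrsim\kappa/\tau$, and \eqref{MD} yields $\T_{\rm ind}\gtrsim\kappa\tau/b$. Together with Part 1, these prove \eqref{main}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:upper}}\label{app:upper}

\begin{proof}
Put $\eta:=\epsilon/(8L)$ and $J:=\lceil128\kappa\rceil$. Starting at $\by_0=0$, take the steps $\by_{j+1}:=\by_j-\eta\bg_j/\|\bg_j\|$, where $\bg_j$ estimates $\nabla F(\by_j)$ and no move is made if $\bg_j=0$. Smoothness gives
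\[
F(\by_{j+1})\le F(\by_j)-\eta\|\nabla F(\by_j)\|+2\eta\|\bg_j-\nabla F(\by_j)\|+L\eta^2/2 .
\]
If $\E\|\bg_j-\nabla F(\by_j)\|^2\le\epsilon^2/256$ for all $j$, then
\[
\frac1J\sum_{j<J}\E\|\nabla F(\by_j)\|\le\frac\Delta{\eta J}+\frac\epsilon8+\frac{L\eta}2\le\frac\epsilon4 .
\]
A uniformly chosen iterate is then $\epsilon$-stationary with probability at least $3/4$. It remains to supply the estimates.

1) A batch gradient has variance at most $\nu^2/b$. The average over $V:=\lceil512\tau^2/b\rceil$ rounds therefore has mean squared error at most $\epsilon^2/512$. The total cost is $JV$ rounds.

2) If $q\ge2$, estimate the increment $\nabla F(\by_{j+1})-\nabla F(\by_j)$ by $\nabla F(\by_{j+1};\B)-\nabla F(\by_j;\B)$, and put $b':=b$. If $q=1$, estimate it by $\nabla^2F(\by;\B)(\by_{j+1}-\by_j)$, with $\by$ uniform on the segment $[\by_j,\by_{j+1}]$, and put $b':=1$. Each estimate is conditionally unbiased, with variance at most $L^2\eta^2/b'=\epsilon^2/(64b')$.

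Recompute $\bg_j$ as in 1) once every $Q:=\lceil\sqrt{Vb'}\rceil$ steps. At the other steps, add to it the average of $\lceil8Q/b'\rceil$ increment estimates. The errors are martingale differences, so the mean squared error is at most $\epsilon^2/512+\epsilon^2/512$. The number of rounds is at most
\[
V(1+J/Q)+J(1+8Q/b')=O\big(V+\kappa+\kappa\sqrt{V/b'}\big).
\]
Since $\tau\le\kappa$, both stated bounds follow.

3) Apply (F3) to the batch gradients at $\by_j$, using $\lceil2N^2\log(24NJ)\rceil$ rounds per step. Except with probability $1/12$, all $J$ gradients are recovered exactly and the run coincides with the one that uses $\bg_j=\nabla F(\by_j)$. The success probability is thus at least $3/4-1/12=2/3$.
\end{proof}

\end{document}
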